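# STEP LENGTHS OF STATIONARY PATHS: REALIZABILITY AND SHARP BOUNDS ON THE EXTREMAL INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extreme-value models of reasoning failure treat the lengths of residual-stream increments as a stationary sequence whose tail and dependence can be chosen freely. We determine what remains of this freedom when the state making the steps is itself stationary, in any separable metric space. Every stationary sequence of lengths with finite mean can occur. With infinite mean, the extremal index $\theta$ of the lengths is at most $1/2$, and this value is attained for every such marginal law. If the lengths have a regularly varying tail of index $\alpha>1$, and the state tail is asymptotically a finite multiple $c$ of theirs, the attainable pairs with $\theta>0$ are exactly those satisfying

$$2^{1-\alpha}\theta+\big|c^{1/\alpha}-(1-\theta)^{1/\alpha}\big|^\alpha\le c .$$

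These bounds need no mixing assumption. We also find the lightest state tail compatible with i.i.d. lengths that have finite mean and a long-tailed integrated tail. Finally, we give a necessary and sufficient condition for an ergodic sequence of lengths to occur.

## 1 INTRODUCTION

A stationary state that jumps far from its usual range has to come back, and the return consists of further steps. Anonymous (2027) studies large steps of a transformer's residual stream as markers of the first error in a proof, using two kinds of model. The localization and failure–length laws start from an arbitrary stationary sequence of step lengths, and are simplest when large steps are isolated. The mechanism for heavy tails starts from a stationary state, a Kesten recurrence, and obtains the lengths by differencing. Placing the two side by side raises a question: *which sequences can be the step lengths of a stationary state, and how isolated can their large values be?*

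There is no restriction if the state may drift, since any lengths can be laid end to end along a ray. For a stationary state the answer is less clear. Directions may be chosen in any dimension and with knowledge of all future lengths, so a large step might be undone by many unremarkable ones.

We show that this is always possible when the mean length is finite, but a slow return makes the state tail heavier. For regularly varying lengths we find the exact trade-off. When the mean is infinite, no state tail is heavy enough to prevent clustering.

**Contributions.**

- A dichotomy for arbitrary marginal laws. Finite mean permits every stationary sequence, while infinite mean forces $\theta\le1/2$ (Section 3.1).
- The exact region of positive extremal indices and finite state-to-step tail ratios, for regularly varying lengths of every index $\alpha>0$ (Section 3.2).
- The optimal state tail for i.i.d. lengths with finite mean and long-tailed integrated tail, with and without look-ahead (Section 3.3).
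- An exact realizability criterion for ergodic sequences (Section 3.4).
- A sharper bound for the Kesten surrogate with $\alpha>1$, which two-point multipliers approach when the index exceeds $1/2$ (Section 4).

Earlier results compute the extremal index within given models, or treat one rule for choosing directions, the reflected random walk (Section 5). The bounds of Section 3 cover every rule in every separable metric space.

## 2 PATHS AND MEASURES OF CLUSTERING

**Steps and heights.** A *stationary path* is a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ in a separable metric space with base point $o$. Its step lengths and heights are $Z_t=d(X_{t-1},X_t)$ and $H_t=d(o,X_t)$. They satisfy

$$|H_t-H_{t-1}|\le Z_t\le H_{t-1}+H_t. \tag{1}$$

A path *realizes* a nonnegative stationary sequence if its step lengths have the law of that sequence. The geometry imposes nothing beyond (1).

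**Lemma 1 (Planar lifting).** *If $(H_t,Z_t)$ is a stationary sequence in $[0,\infty)^2$ satisfying (1), it has the law of the heights and steps of a stationary path in the Euclidean plane.*

Write $M_n=\max_{1\le t\le n}Z_t$ and $\overline F(x)=\mathbb P(Z_0>x)$. Define two-sided partial sums by $S_0=0$ and $S_t-S_{t-1}=Z_t$.

**Extremal indices.** Suppose $Z_0$ is unbounded, and put $n_\lambda(x)=\lfloor\lambda/\overline F(x)\rfloor$. The sequence has extremal index $\theta$ if $\mathbb P(M_{n_\lambda(x)}\le x)\to e^{-\theta\lambda}$ as $x\to\infty$, for every $\lambda>0$ (Leadbetter et al., 1983). The value $\theta=1$ corresponds to isolated extremes. Since $\theta$ need not exist, we use two quantities that always do:

$$\theta_*=\sup_{\lambda>0}\ \liminf_{x\to\infty}\frac{\mathbb P(M_{n_\lambda(x)}>x)}{\lambda},\qquad \vartheta=\inf_{L\ge1}\ \liminf_{x\to\infty}\frac{\mathbb P(M_L>x)}{L\overline F(x)}. \tag{2}$$

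The second is a version of the candidate extremal index of Basrak & Segers (2009). If $\theta$ exists, then $\theta_*=\theta$. The union bound $\mathbb P(M_n>x)\le\lceil n/L\rceil\,\mathbb P(M_L>x)$ gives $\theta_*\le\vartheta\le1$.

Pairwise independence implies $\theta_*=1$, because the second-moment inequality gives $\mathbb P(M_n>x)\ge k/(1+k)$ with $k=n\overline F(x)$. Extremal independence means $\mathbb P(Z_s>x,Z_t>x)=o(\overline F(x))$ for $s\ne t$. It implies $\vartheta=1$ by Bonferroni's inequality.

**Tail ratio.** We compare the state with its steps through

$$c=\limsup_{x\to\infty}\ \mathbb P(H_0>x)/\overline F(x)\in[0,\infty]. \tag{3}$$

We write $\overline F\in\mathrm{RV}_{-\alpha}$ if $\overline F(xy)/\overline F(x)\to y^{-\alpha}$ for all $y>0$. Joint regular variation is never assumed.

## 3 SHARP CONSTRAINTS ON STEP LENGTHS

Proofs are in Appendix A.

### 3.1 FINITE AND INFINITE MEAN

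**Theorem 2 (Dichotomy).** *Let $F$ be a law on $[0,\infty)$.*

*(i) If $F$ has finite mean, every stationary sequence with marginal $F$ is realized by a stationary path on the real line.*

*(ii) If $F$ has infinite mean, every stationary path with step marginal $F$ has $\theta_*\le1/2$. Some real stationary path with step marginal $F$ has $\theta=1/2$.*

In particular, **a pairwise independent stationary sequence is realizable if and only if its mean is finite.** No choice of directions, even with full knowledge of the future, makes a stationary path out of the absolute values of i.i.d. Cauchy variables.

The constant $1/2$ comes from the polygon inequality. In an excursion from a bounded set, the longest step accounts for at most half of the distance travelled, up to a bounded error. When the mean is infinite, the error is negligible and the comparison passes from distances to tail probabilities.

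### 3.2 THE EXACT FRONTIER FOR COMPARABLE TAILS

**Theorem 3 (Attainable region).** *Consider a stationary path with $\overline F\in\mathrm{RV}_{-\alpha}$, $\alpha>0$, and $c<\infty$.*

*(i) If $\alpha>1$, then $\vartheta<1$ and*

$$2^{1-\alpha}\vartheta+\big|c^{1/\alpha}-(1-\vartheta)^{1/\alpha}\big|^\alpha\le c. \tag{4}$$

*(ii) If $\alpha\le1$, then $\vartheta\le1/2$ and $c\ge1/2$.*

*The same conclusions hold for $\theta$ whenever it exists. Conversely, every pair $(\theta,c)\in(0,1]\times(0,\infty)$ satisfying them arises from an ergodic real stationary path with $\overline F\in\mathrm{RV}_{-\alpha}$, and with (3) a limit.*

For $\alpha=2$ the region is

$$c\ge\frac{(2-\theta)^2}{16(1-\theta)}.$$

For general $\alpha>1$, the least admissible $c$ increases from $2^{-\alpha}$ at $\theta=0$ and grows like $(1-\theta)^{-1/(\alpha-1)}$ as $\theta\uparrow1$.

The boundary for $\alpha>1$ is attained by linear processes whose large excursions have the shape

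$$\dots,\ -r^2,\ -r,\ -1,\ 1,\ r,\ r^2,\ \dots,\qquad -1<r<1.$$

Such a path moves out geometrically, makes its largest step across the origin, and returns geometrically.

### 3.3 THE STATE TAIL UNDER INDEPENDENT STEPS

By Theorem 3, i.i.d. regularly varying lengths require $c=\infty$. The next result gives the exact rate. Put $I(x)=\mathbb E(Z_0-x)_+$.

**Theorem 4 (Lightest state tail).** *Let $(Z_t)$ be i.i.d. and unbounded with finite mean $\mu$. Assume $I$ is long-tailed, that is, $I(x+1)\sim I(x)$.*

*(i) Every realization satisfies $\mathbb P(H_0>x)\ge(1-o(1))\,I(2x)/\mu$. Some planar realization has $\mathbb P(H_0>x)\sim I(2x)/\mu$.*

*(ii) Every realization in which $Z_1$ is independent of $H_0$ satisfies $\mathbb P(H_0>x)\ge(1-o(1))\,I(x)/\mu$. The reflected random walk attains this bound.*

If $\overline F\in\mathrm{RV}_{-\alpha}$ with $\alpha>1$, then $I(x)\sim x\overline F(x)/(\alpha-1)$. The lightest state tail therefore has index $\alpha-1$, and look-ahead reduces it by exactly the factor $2^{\alpha-1}$.

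### 3.4 AN EXACT REALIZABILITY CRITERION

Call an integer interval $(s,t]$ *closed* if its lengths can form a closed, possibly degenerate, polygon:

$$2\max_{s<j\le t}Z_j\le S_t-S_s.$$

Let $C_n$ be the largest $k\ge0$ for which there are $0\le t_0<\dots<t_k\le n$ with every $(t_{i-1},t_i]$ closed.

**Theorem 5 (Polygon criterion).** *For a nonnegative stationary ergodic sequence, the following are equivalent:*

*(a) It is realizable in some separable metric space.*

*(b) It is realizable in the Euclidean plane.*

*(c) $\limsup_n\mathbb EC_n/n>0$.*

It is not enough that long intervals be closed with high probability. For i.i.d. lengths with $\overline F(x)=1/x$, $x\ge1$, the ratio $M_n/n$ is tight and $S_n/(n\log n)\to1$ in probability. Thus $(0,n]$ is closed with probability tending to one, yet Theorem 2 rules out a realization. The plane in (b) cannot be replaced by the line (Appendix A.5).

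## 4 CONSEQUENCES FOR THE FAILURE MODEL

**Length and localization.** Suppose the deviations in the framework of Anonymous (2027) are the steps of a stationary path. If their mean is infinite, Theorem 2 caps the limiting failure probability $1-e^{-\theta\lambda}$ in that paper's failure–length law at $1-e^{-\lambda/2}$.

That paper derives perfect localization from extremal independence, which gives $\vartheta=1$. For regularly varying steps, Theorem 3 then forces $c=\infty$. This route to localization is therefore unavailable to every stationary state whose tail is comparable to that of its regularly varying steps.

**The Kesten surrogate.** Let $E_t=a_tE_{t-1}+B_t$ be stationary, with i.i.d. multipliers $a_t>0$ and independent i.i.d. nondegenerate centered Gaussian vectors $B_t$. Assume that $\mathbb E|\log a|<\infty$, that $\log a$ is non-arithmetic, that $\mathbb Ea^\alpha=1$, and that $\mathbb Ea^{\alpha+\delta}<\infty$ for some $\delta>0$. By Anonymous (2027, Theorem 4(i)), the heights and steps of $(E_t)$ have power tails of index $\alpha$, with ratio tending to $c=1/\mathbb E|a-1|^\alpha$.

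A positive multiplier cannot carry the state across the origin, and this strengthens (4).

**Proposition 6 (One-sided paths).** *In the setting of Theorem 3(i), suppose $Z_t\le\max(H_{t-1},H_t)+W_t$, where the $W_t\ge0$ are identically distributed and $\mathbb P(W_0>x)=o(\overline F(x))$. Then*

$$\vartheta+\big|c^{1/\alpha}-(1-\vartheta)^{1/\alpha}\big|^\alpha\le c. \tag{5}$$

*This applies to every surrogate above with $\alpha>1$. Each pair with $1/2<\vartheta<1$ giving equality in (5) is a limit of pairs from surrogates with two-point multipliers and the same $\alpha$.*

For a surrogate with $\alpha=2$, (5) reduces to $\vartheta\le(1+\mathbb Ea)/2$.

## 5 RELATED WORK

**Extreme values and recurrences.** The extremal index is known for heavy-tailed linear processes (Davis & Resnick, 1985) and for solutions of Kesten recurrences (de Haan et al., 1989). For unconstrained stationary sequences, every cluster-size law can occur (Borovkov & Novak, 2010), and so can every admissible spectral tail process (Dombry et al., 2018). Theorems 2 and 3 identify restrictions that appear when the sequence measures the steps of a stationary state. To our knowledge these restrictions are new. The deterministic inequality behind (4) is related to the sharp discrete interpolation inequalities of Ilyin et al. (2015), which bound the maximum of a sequence by the $\ell^2$ norms of the sequence and its differences.

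**Reflected walks and queues.** The walk $H_t=|H_{t-1}-Z_t|$ always steps toward the origin. For i.i.d. lengths it has invariant measure $\overline F(x)\,dx$, which is finite exactly when the mean is (Feller, 1971; see Peigné & Woess, 2006, for the history and for recurrence). This is the closest precedent. Theorem 2 shows that no other rule overcomes an infinite mean, and Theorem 4 measures what other rules can gain. The loss of one moment and the appearance of an integrated tail are familiar from queues (Kiefer & Wolfowitz, 1956; Veraverbeke, 1977). Our supremum constructions follow Loynes (1962), and the excursion identity in Appendix A.2 is that of Kac (1947).

**Coboundaries and balancing.** A given ergodic real sequence is the increment sequence of a stationary process exactly when its partial sums are tight (Schmidt, 1977). Adams & Rosenblatt (2019) prescribe a function and choose the dynamics that make it a coboundary. They also find a loss of one moment in general. Here the whole law of the lengths is prescribed, and only directions are free. Chewi et al. (2021) use the extra freedom of dimension two to construct chains with unit steps and Gaussian stationary laws, and Lemma 1 uses the same freedom.

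## 6 DISCUSSION AND CONCLUSION

Once the state is stationary, the step tail, the clustering of steps and the state tail constrain one another. With infinite mean, large steps must cluster. With a regularly varying tail of index $\alpha>1$, clustering can be made weak only by making the state tail heavy relative to the step tail, and (4) gives the exact amount. A model of isolated heavy-tailed jumps in a stationary state thus makes a further prediction, about the norms of the states themselves.

**Limitations.** Stationarity of the state is essential, and we do not test it on trained models. The localization and length laws of Anonymous (2027) assume only stationary lengths and are not contradicted. Our bounds concern the isolation of large steps and do not bound the localization probability itself. They are numerically mild for large $\alpha$: at $\alpha=6$, the pair $(\theta,c)=(32/33,1/33)$ is attainable.

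## A PROOFS

### A.1 PLANAR LIFTING AND TWO TOOLS

**Proof of Lemma 1.** By (1), there is a triangle, possibly degenerate, with sides $H_{t-1}$, $H_t$ and $Z_t$. Let $\gamma_t\in[0,\pi]$ be its angle opposite $Z_t$, with $\gamma_t=0$ if $H_{t-1}H_t=0$. Take $\phi_0$ uniform modulo $2\pi$ and independent of $(H,Z)$. Set $\phi_t-\phi_{t-1}=\gamma_t$ and $X_t=H_te^{i\phi_t}$. Then $|X_t|=H_t$ and $|X_t-X_{t-1}|=Z_t$. Since $\phi_1$ is also uniform and independent of $(H,Z)$, the path is stationary. □

**Polygon inequality.** For $s<j\le t$, repeated use of (1) gives

$$Z_j\le H_{j-1}+H_j\le H_s+H_t+\sum_{s<i\le t,\ i\ne j}Z_i. \tag{6}$$

**Averaging.** Let $Z$ be stationary, and let $Y^{(n)}$ be sequences on the same probability space with values in a Polish space. Let $N$ be independent of them and uniform on $\{0,\dots,n\}$. Shifting the law of $(Y^{(n)}_{N+t},Z_{N+t})_{t\in\mathbb Z}$ by one time unit changes it by at most $1/(n+1)$ in total variation. Every weak limit is therefore stationary, and its second coordinate has the law of $Z$. This is the Krylov–Bogolyubov argument.

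### A.2 PROOF OF THE DICHOTOMY

**Finite mean.** Put $R_t=\sup_{j\le t}\{Z_j-(S_t-S_j)\}$. By the ergodic theorem, $Z_{-k}/k\to0$ and $-S_{-k}/k\to\mathbb E[Z_0\mid\mathcal I]$ a.s., where $\mathcal I$ is the invariant $\sigma$-field. Where this conditional mean is zero, all lengths vanish a.s. Hence $R_t$ is finite a.s. It is stationary and satisfies $R_t=\max(Z_t,R_{t-1}-Z_t)$.

Set $Y_t=0$ for $t\le0$. For $t\ge1$, set $Y_t=Y_{t-1}-Z_t$ if $Y_{t-1}\ge0$, and $Y_t=Y_{t-1}+Z_t$ otherwise. Then $|Y_t|\le\max(Z_t,|Y_{t-1}|-Z_t)$, so $|Y_t|\le R_t$ by induction. The averaged laws of $(Y,Z)$ are thus tight. The condition $|Y_t-Y_{t-1}|=Z_t$ defines a closed set and holds for all $t\ge1$, so in any weak limit it holds for all $t$. This proves (i).

**Infinite mean.** Fix $K>0$. On $\{H_0\le K\}$ let $T=\min\{t\ge1:H_t\le K\}$, which is finite a.s. by Poincaré recurrence. Put

$$G(x)=\mathbb P(H_0\le K,\ M_T>x).$$

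For measurable $f\ge0$, stationarity gives

$$\mathbb E\Big[\sum_{t=1}^Tf(Z_t);\,H_0\le K\Big]=\sum_{t\ge1}\mathbb E\big[f(Z_1);\ H_{1-t}\le K,\ H_s>K\text{ for }1-t<s\le0\big]\le\mathbb Ef(Z_1),$$

because the events in the sum are disjoint. By (6) and subadditivity of $z\mapsto z\wedge x$, on $\{H_0\le K\}$ we have

$$2(M_T\wedge x)\le\sum_{t=1}^T(Z_t\wedge x)+2K.$$

Taking expectations yields $2\int_0^xG\le\int_0^x\overline F+2K$. Since $\int_0^\infty\overline F=\infty$, it follows that

$$\liminf_{x\to\infty}G(x)/\overline F(x)\le1/2. \tag{7}$$

If $H_0\le K$, each of the steps $1,\dots,n$ belongs to an excursion from $\{H\le K\}$ that starts at one of the times $0,\dots,n-1$. Hence

$$\mathbb P(M_n>x)\le\mathbb P(H_0>K)+nG(x).$$

With $n=n_\lambda(x)$, (7) gives $\liminf_x\mathbb P(M_n>x)\le\mathbb P(H_0>K)+\lambda/2$. Letting $K\to\infty$ proves $\theta_*\le1/2$.

For attainment, take $W_k$ i.i.d. with law $F$. Set $X_{2k}=0$ and $X_{2k+1}=W_k$, and shift time by an independent fair bit. Each $W_k$ appears as two consecutive lengths. Thus $M_n$ is a maximum of $n/2+O(1)$ independent variables with law $F$, and $\theta=1/2$. □

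### A.3 PROOF OF THE EXACT FRONTIER

**Shape of the region.** For $\alpha>1$ and $\beta\in\{2^{1-\alpha},1\}$, define

$$\mathcal R_\beta=\big\{(\theta,c)\in[0,1]\times[0,\infty):\ \beta\theta+|c^{1/\alpha}-(1-\theta)^{1/\alpha}|^\alpha\le c\big\}.$$

No point with $\theta=1$ belongs to it. For $b>0$, the function $y\mapsto y^\alpha-|y-b|^\alpha$ increases strictly on $[0,\infty)$ from $-b^\alpha$ to $\infty$. So for each $\theta<1$, the admissible $c$ form a half-line starting at the unique point of equality.

For $-1\le r<1$, put

$$D(r)=\frac{1-|r|^\alpha}{\beta}+(1-r)^\alpha,\qquad\theta(r)=\frac{1-|r|^\alpha}{\beta D(r)},\qquad c(r)=\frac1{D(r)}. \tag{8}$$

Then $1-\theta(r)=(1-r)^\alpha c(r)$, and substitution shows that these are points of equality.

The ratio $(1-\theta(r))/\theta(r)=\beta(1-r)^\alpha/(1-|r|^\alpha)$ decreases from $\infty$ to $0$. This is immediate for $r\le0$. For $r>0$, its logarithmic derivative has the sign of $r^{\alpha-1}-1$. Thus (8) parametrizes all points of equality.

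The function $D$ also decreases. This is immediate for $r\ge0$. For $0<s<1$,

$$\frac{d}{ds}D(-s)\ge\alpha\{(1+s)^{\alpha-1}-(2s)^{\alpha-1}\}>0.$$

Both coordinates in (8) therefore increase with $r$. Consequently, **$\mathcal R_\beta$ is preserved by decreasing $\theta$ and by increasing $c$.**

**Truncation.** Now let $\alpha>0$. Fix $L\ge2$, $x>0$ and $0<p<\alpha$, with $p\ge1$ if $\alpha>1$. Set

$$h_t=H_t\mathbf 1\{H_t>x\},\qquad z_t=Z_t\mathbf 1\{Z_t>x\},\qquad e_t=2x\,\mathbf 1\{\max(H_{t-1},H_t,Z_t)>x\}.$$

By (1),

$$\text{each of }h_{t-1},\,h_t,\,z_t\text{ is at most the sum of the other two plus }e_t. \tag{9}$$

Let $J$ be the earliest argmax of $Z_1,\dots,Z_L$. Put $A=\mathbb Ez_0^p\in(0,\infty)$ and

$$m=\frac{\mathbb Ez_J^p}{LA}\in[0,1],\qquad g=\frac{\mathbb Eh_0^p}{A},\qquad\varepsilon^p=\frac{\mathbb Ee_0^p}{A}.$$

For any $V\ge0$,

$$\mathbb E[V^p;V>x]=x^p\,\mathbb P(V>x)+\int_x^\infty py^{p-1}\mathbb P(V>y)\,dy. \tag{10}$$

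Tail comparisons therefore pass to truncated moments, and Karamata's theorem gives $A\sim\frac{\alpha}{\alpha-p}x^p\overline F(x)$. As $x\to\infty$ with $L$ and $p$ fixed,

$$\liminf m\ge\vartheta,\qquad\limsup g\le c,\qquad\limsup\varepsilon^p\le2^p(2c+1)\frac{\alpha-p}{\alpha}.$$

Take $L_k\to\infty$ and $p_k\uparrow\alpha$, and then choose each $x_k$ sufficiently large. Along a subsequence,

$$\varepsilon\to0,\qquad m\to\theta'\in[\vartheta,1],\qquad g\to c'\in[0,c]. \tag{11}$$

**Necessity for $\alpha>1$.** For $t\in\{1,\dots,L\}\setminus\{J\}$, order the endpoints of step $t$ by their distance in time from the largest step:

$$(u_t,v_t)=(h_{t-1},h_t)\ \text{ if }t>J,\qquad(u_t,v_t)=(h_t,h_{t-1})\ \text{ if }t<J.$$

Then

$$\sum_{t\ne J}u_t^p=\sum_{t=1}^{L-1}h_t^p,\qquad\sum_{t\ne J}v_t^p=\sum_{t=0}^Lh_t^p-h_{J-1}^p-h_J^p.$$

Use the norm $\|y\|=\{(LA)^{-1}\mathbb E\sum_{t\ne J}|y_t|^p\}^{1/p}$, and put $w=\mathbb E(h_{J-1}^p+h_J^p)/(LA)$. By stationarity,

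$$\|z\|^p=1-m,\qquad\|u\|^p=(1-L^{-1})g,\qquad\|v\|^p=(1+L^{-1})g-w,\qquad\|e\|\le\varepsilon.$$

By (9), $|u_t-z_t|\le v_t+e_t$. Minkowski's inequality gives $\big|\|u\|-\|z\|\big|\le\|v\|+\varepsilon$, and hence

$$w+\Big(\big|\{(1-L^{-1})g\}^{1/p}-(1-m)^{1/p}\big|-\varepsilon\Big)_+^p\le(1+L^{-1})g. \tag{12}$$

Also $z_J\le h_{J-1}+h_J+e_J$ and $\mathbb Ee_J^p\le L\,\mathbb Ee_0^p$. Minkowski's inequality and convexity give

$$m^{1/p}\le(2^{p-1}w)^{1/p}+\varepsilon. \tag{13}$$

Thus $w\ge2^{1-p}(m^{1/p}-\varepsilon)_+^p$. Substituting this in (12) and passing to the limit (11) shows that $(\theta',c')\in\mathcal R_{2^{1-\alpha}}$. By monotonicity of the region, it contains $(\vartheta,c)$, and it contains $(\theta,c)$ when $\theta$ exists.

**Necessity for $\alpha\le1$.** Here $p<1$, so $y\mapsto y^p$ is subadditive. Chaining (9) as in (6) gives

$$2z_J^p\le h_0^p+h_L^p+\sum_{t=1}^L(z_t^p+e_t^p),$$

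whence $2m\le1+2g/L+\varepsilon^p$. Likewise $z_1^p\le h_0^p+h_1^p+e_1^p$ gives $1\le2g+\varepsilon^p$. By (11), $\vartheta\le1/2$ and $c\ge1/2$.

**Attainment of the boundary.** We use the following result (Davis & Resnick, 1985; for two-sided filters see Embrechts et al., 1997, Section 5.5.1 and Lemma A3.26). Let $\eta_t$ be i.i.d. with $\mathbb P(\eta_0>x)=x^{-\alpha}$ for $x\ge1$. Let $(\psi_k)$ be a nonzero real sequence decaying geometrically in both directions. Then $X_t=\sum_k\psi_k\eta_{t-k}$ satisfies

$$\mathbb P(|X_0|>x)\sim x^{-\alpha}\sum_k|\psi_k|^\alpha,\qquad\mathbb P\Big(\max_{1\le t\le n}|X_t|\le yn^{1/\alpha}\Big)\to\exp\Big(-y^{-\alpha}\max_k|\psi_k|^\alpha\Big).$$

Apply this to $X$ and to its increments, whose coefficients are $\Delta_k=\psi_k-\psi_{k-1}$. The path $X$ has

$$\theta=\frac{\max_k|\Delta_k|^\alpha}{\sum_k|\Delta_k|^\alpha},\qquad c=\frac{\sum_k|\psi_k|^\alpha}{\sum_k|\Delta_k|^\alpha}.$$

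For $\alpha>1$ and $|r|<1$, take $\psi_k=r^k/2$ and $\psi_{-1-k}=-r^k/2$ for $k\ge0$. Then $\Delta_0=1$, and $|\Delta_{\pm k}|=(1-r)|r|^{k-1}/2<1$ for $k\ge1$. Hence

$$\sum_k|\psi_k|^\alpha=\frac{2^{1-\alpha}}{1-|r|^\alpha},\qquad\sum_k|\Delta_k|^\alpha=1+\frac{2^{1-\alpha}(1-r)^\alpha}{1-|r|^\alpha},$$

which gives the point (8) with $\beta=2^{1-\alpha}$.

For $\alpha\le1$ and $0\le r<1$, take $\psi_{2k}=r^k$ for $k\ge0$ and all other coefficients zero. This gives $c=1/2$ and $\theta=(1-r^\alpha)/2$.

**Attainment of larger $c$.** Given one of these paths and $b>0$, take an independent stationary irreducible Markov chain $Y$ on the positive integers, with steps in $\{-1,0,1\}$ and $\mathbb P(Y_0>x)\sim b\overline F(x)$. A nearest-neighbour Metropolis chain provides one.

The step lengths of $X+Y$ differ from those of $X$ by at most one. Their tail asymptotics and extremal index are therefore unchanged. Independent regularly varying tails add, so $\mathbb P(|X_0+Y_0|>x)\sim(c+b)\overline F(x)$. Finally, $X+Y$ is ergodic, being a factor of the product of an i.i.d. sequence and an ergodic one. □

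### A.4 PROOF OF THE OPTIMAL STATE TAIL

**Lower bound in (i).** Fix $\nu>\mu$ and $b>0$. Let $\Omega_b$ be the event that, for every $k\ge1$, both $Z_1+\dots+Z_k$ and $Z_{-1}+\dots+Z_{-k}$ are at most $\nu k+b$. This event is independent of $Z_0$, and $\mathbb P(\Omega_b)\to1$ as $b\to\infty$ by the strong law. Put

$$\ell_t=\lceil(Z_t-2x-2b)_+/\nu\rceil,\qquad V_t=\{t-\ell_t,\dots,t+\ell_t-1\},$$

with $V_t$ empty if $\ell_t=0$.

On $\Omega_b$, (1) gives $H_k\ge H_0-\nu k-b$ and $H_{-1-k}\ge H_{-1}-\nu k-b$ for $k\ge0$. The height thus exceeds $x$ at the first $\lceil(H_0-x-b)_+/\nu\rceil$ times from $0$ forwards. It also does so at the first $\lceil(H_{-1}-x-b)_+/\nu\rceil$ times from $-1$ backwards. Since $H_{-1}+H_0\ge Z_0$, these counts sum to at least $\ell_0$. So on $\Omega_b$, at least $\ell_0$ times in $V_0$ have height above $x$.

Let $N=\sum_t\mathbf 1\{0\in V_t\}$. By stationarity,

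$$\mathbb E[N;H_0>x]=\mathbb E\,\#\{s\in V_0:H_s>x\}\ge\mathbb P(\Omega_b)\,\mathbb E\ell_0.$$

The indicators defining $N$ are independent and $\mathbb EN=2\mathbb E\ell_0$, so $\mathbb E[N(N-1)]\le4(\mathbb E\ell_0)^2$. Using $N\le1+N(N-1)$, we obtain

$$\mathbb P(H_0>x)\ge\mathbb P(\Omega_b)\,\mathbb E\ell_0-4(\mathbb E\ell_0)^2.$$

As $x\to\infty$, we have $\mathbb E\ell_0\to0$ and $\mathbb E\ell_0\ge I(2x+2b)/\nu\sim I(2x)/\nu$. Letting $b\to\infty$ and $\nu\downarrow\mu$ proves the bound.

**Attainment in (i).** Define

$$H_s=\sup_{t\in\mathbb Z}\big\{Z_t/2-\operatorname{dist}(S_s,[S_{t-1},S_t])\big\}.$$

The pair $(H,Z)$ is stationary. Fix $0<\nu<\mu$. By the elementary renewal theorem, there is $b$ with $\sum_{k\ge0}\mathbb P(S_k\le y)\le y/\nu+b$ for all $y\ge0$. With $Z'$ an independent copy of $Z_0$, a union bound gives

$$\mathbb P(H_0>x)\le2\sum_{k\ge0}\mathbb P(S_k<Z'/2-x)\le I(2x)/\nu+2b\,\overline F(2x).$$

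In particular, $H_0$ is finite a.s. Since $\overline F(y)\le I(y-1)-I(y)=o(I(y))$, letting $\nu\uparrow\mu$ gives the required upper bound.

Distance to an interval is 1-Lipschitz, so $|H_s-H_{s-1}|\le Z_s$. The term $t=s$ shows that $H_{s-1}$ and $H_s$ are both at least $Z_s/2$. Thus (1) holds, and Lemma 1 applies.

**Part (ii).** Fix $K\le x$ and $n>0$, and let $f(h)=(h-x)_+\wedge n$. By (1), the difference $f(H_1)-f(H_0)$ is at least $-Z_1$ on $\{H_0>x\}$. It is at least $f(Z_1-K)$ on $\{H_0\le K\}$, and it is nonnegative elsewhere. Its mean is zero. Using independence and letting $n\to\infty$ gives

$$\mu\,\mathbb P(H_0>x)\ge\mathbb P(H_0\le K)\,I(x+K).$$

Divide by $I(x)$, let $x\to\infty$, and then let $K\to\infty$.

For attainment, suppose $H$ has density $\overline F/\mu$ and is independent of $Z_0$. For almost every $y>0$, the density of $|H-Z_0|$ at $y$ is

$$\mu^{-1}\big\{\mathbb P(Z'>Z_0+y)+\mathbb P(y<Z_0<Z'+y)\big\}=\overline F(y)/\mu,$$

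as one sees by exchanging $Z_0$ and $Z'$ in the first term. So the reflected walk has a stationary version with $\mathbb P(H_0>x)=I(x)/\mu$. It satisfies (1), and Lemma 1 applies. □

### A.5 PROOF OF THE POLYGON CRITERION

Lemma 1 gives the equivalence of (a) and (b). If $Z_0=0$ a.s., all three statements hold. Otherwise $S_n\to\infty$ a.s. by ergodicity.

**(a) implies (c).** Choose $K$, and then $k\ge1$, so that $q=\mathbb P(H_0\le K,\ S_k\ge2K)>0$. Let $s_1<\dots<s_N$ be the times $s\in[0,n]$ with $H_s\le K$ and $S_{s+k}-S_s\ge2K$. Then $\mathbb EN=(n+1)q$.

Each interval $(s_i,s_{i+k}]$ has total length at least $2K$. By (6), twice its longest step is at most its total length plus $2K$. The union of two adjacent such intervals is therefore closed, because the half not containing the longest step supplies the missing $2K$. Hence $C_n\ge\lfloor(N-1)/(2k)\rfloor$, and $\liminf_n\mathbb EC_n/n\ge q/(2k)$.

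**(c) implies (b).** Restrict to a subsequence with $\mathbb EC_n/n\ge q>0$. Take the lexicographically first optimal $t_0<\dots<t_{C_n}$, and define

$$H^{(n)}_j=\min_i|S_j-S_{t_i}|,\qquad j\in\mathbb Z.$$

The first inequality in (1) is immediate. For a step $j$ outside $(t_0,t_{C_n}]$, one endpoint has height at least $Z_j$. For $j\in(t_{i-1},t_i]$, put $u=S_{j-1}-S_{t_{i-1}}$ and $v=S_{t_i}-S_j$. Closedness gives $u+v\ge Z_j$, so

$$H^{(n)}_{j-1}+H^{(n)}_j=\min(u,Z_j+v)+\min(u+Z_j,v)\ge Z_j.$$

Thus (1) holds everywhere.

Apply the averaging of Appendix A.1, with heights in the compact space $[0,\infty]$. A weak limit $(H,Z)$ is stationary. In it, each of $H_{t-1},H_t,Z_t$ is at most the sum of the other two, since these conditions define closed sets. The Portmanteau theorem gives $\mathbb P(H_0=0)\ge q$.

The lengths are finite, so $\{H_0<\infty\}$ is an invariant event of positive probability. Conditional on this event, the law of $Z$ is shift-invariant and absolutely continuous with respect to its original law. By ergodicity the two laws agree. Lemma 1 completes the proof. □

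**The line does not suffice.** Let $W_k$ be i.i.d. with $\mathbb P(W_0>x)=1/\log x$ for $x\ge e$. Repeat each value three times and shift by a uniform phase. The resulting sequence is realized in the plane by equilateral triangles with a vertex at the origin.

Suppose a real path $X$ realized it. The event $\{Z_1=Z_2=Z_3\}$ identifies the phase and is invariant under shifts by three. Conditional on it, $(X_{3k})$ is a stationary path whose $k$th length is $Z_{3k}$ or $3Z_{3k}$, and the $Z_{3k}$ are i.i.d. copies of $W_0$. These new lengths have tail asymptotic to $1/\log x$, and their maxima dominate those of the $Z_{3k}$. They therefore have infinite mean and $\theta_*=1$, contradicting Theorem 2.

### A.6 PROOF OF THE ONE-SIDED BOUND

**The inequality.** In the notation of Appendix A.3, the extra assumption gives

$$z_J\le\max(h_{J-1},h_J)+e_J+W_J\mathbf 1\{W_J>x\}.$$

By (10), $\mathbb E[W_0^p;W_0>x]=o(A)$. So (13) improves to $m^{1/p}\le w^{1/p}+\varepsilon+o(1)$ as $x\to\infty$. The same passage to the limit gives $(\vartheta,c)\in\mathcal R_1$, which is (5).

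For the surrogate, $|a_t-1|\le\max(1,a_t)$ and $a_t\|E_{t-1}\|\le\|E_t\|+\|B_t\|$. Hence the assumption holds with $W_t=2\|B_t\|$.

**The index of the surrogate.** Put $\Pi_t=a_1\cdots a_t$, $\Pi_0=1$ and $Y_t=(|a_t-1|\Pi_{t-1})^\alpha$. For fixed $L$, the maximum $M_L$ differs from $\|E_0\|\max_{1\le t\le L}Y_t^{1/\alpha}$ by a variable with a finite moment of order $\alpha+\delta$. This difference does not affect the tail asymptotics.

Breiman's lemma (Breiman, 1965) states that multiplying by an independent factor $Q\ge0$ with $\mathbb EQ^{\alpha+\delta}<\infty$ scales an $\mathrm{RV}_{-\alpha}$ tail asymptotically by $\mathbb EQ^\alpha$. It gives

$$\mathbb P(M_L>x)/\overline F(x)\to c\,m_L,\qquad m_L=\mathbb E\max_{1\le t\le L}Y_t.$$

Since $\mathbb Ea^\alpha=1$, we have $\mathbb E\max_{2\le t\le L}Y_t=m_{L-1}$, with empty maxima equal to zero. Thus $m_L-m_{L-1}=\mathbb E(Y_1-\max_{2\le t\le L}Y_t)_+$, which decreases in $L$. Its limit equals $\inf_Lm_L/L$, so

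$$\vartheta=c\,\mathbb E\big(|a-1|^\alpha-a^\alpha V\big)_+, \tag{14}$$

where $V$ has the law of $\sup_{t\ge1}Y_t$ and is independent of $a$.

**Two-point multipliers.** Fix $0<r<1$. Let $a=\kappa>1$ with probability $q$ and $a=r$ otherwise, where $(1-q)r^\alpha+q\kappa^\alpha=1$. Let $\kappa\to\infty$ with $\log\kappa/\log r$ irrational. Then

$$q\to0,\qquad q\kappa^\alpha\to1-r^\alpha,\qquad1/c\to(1-r)^\alpha+1-r^\alpha.$$

For fixed $n$, the first $n$ multipliers equal $r$ with probability tending to one, and then $\max_{t\le n}Y_t=(1-r)^\alpha$. Moreover, $Y_t\le\max(\Pi_{t-1}^\alpha,\Pi_t^\alpha)$, and $\Pi_t^\alpha$ is a nonnegative martingale. By the maximal inequality, the conditional probability that a later $Y_t$ exceeds $(1-r)^\alpha$ is at most $r^{n\alpha}/(1-r)^\alpha$. Since $n$ is arbitrary, $V\to(1-r)^\alpha$ in probability.

Splitting (14) over the two values of $a$ and using bounded convergence gives

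$$\vartheta/c\to(1-r)^\alpha(1-r^\alpha)+(1-r^\alpha)\{1-(1-r)^\alpha\}=1-r^\alpha.$$

Hence $(\vartheta,c)$ tends to the point (8) with $\beta=1$. As $r$ ranges over $(0,1)$, these are all the points of equality in (5) with $1/2<\vartheta<1$. □
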